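\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\V}{\mathbb V}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\calL}{\mathcal L}
\newcommand{\calN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}

\begin{document}
\title[]{Feedback cycles and the convergence of modularized Koopman models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Modularized generator EDMD learns a bilinear Koopman model for each subsystem of a network and couples these models afterwards. Each module, taken alone, converges as its dictionary is completed. We ask whether the coupled model does so too. We prove that it converges for all networks on a digraph and all complete dictionary sequences if and only if the digraph is acyclic. Already for two weakly coupled scalar systems, a generic complete sequence has a subsequence along which the predictions become unbounded for almost every initial state, on arbitrarily short horizons and with infinite data. Convergence is restored if the dictionaries on cycles have approximation error $o(\dim^{-1/2})$, and the exponent $1/2$ cannot be lowered.
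\end{abstract}

\maketitle

\section{Introduction}
\noindent Extended Dynamic Mode Decomposition (EDMD; \cite{WKR}) and its generator version (gEDMD; \cite{Klus}) estimate the compression of a Koopman operator or generator to a dictionary of observables. Their error consists of an estimation error, caused by finite data, and a projection error, caused by the finite dictionary. Bounds on the former can be found in \cite{Nueske}, and bounds on the latter for finite elements in \cite{ZZ}.

A basic justification of these methods is that the projection error vanishes along \emph{any} sufficiently rich sequence of dictionaries. This was shown for the operator in \cite{KM}, for the generator in \cite{LLLK}, and recently for the trajectories of gEDMD in \cite{Cuk}. The last work also shows that a sampling density with a cusp can destroy the uniform stability of gEDMD. These convergence results hold in $L^2$. As noted in \cite{Peng}, the theorem of \cite{KM} gives neither uniform residual bounds nor information on networks. Closed-loop guarantees are instead derived from pointwise bounds, available for instance for kernel dictionaries; see the survey \cite{Survey}.

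For interconnected systems, the coupling graph can be used to reduce the dimension, cf.\ \cite{SK}. Guo, Schaller, Worthmann and Streif \cite{GSWS} proposed modularized generator EDMD (mgEDMD). It treats the neighbours of a subsystem as inputs, learns a bilinear model as in \cite{POR}, and then feeds each model with the predictions of its neighbours. They control the estimation error on acyclic digraphs and, under weak-coupling conditions, on cyclic ones. The projection error is left open.

\subsection{Contribution}
We ask whether convergence for arbitrary dictionaries survives modularization. The answer is that it does exactly on acyclic digraphs (Theorem~\ref{thm:main}). For example, consider
\begin{equation}\label{eq:example}
\dot x_1=-x_1-x_1^3+\lambda x_2,\qquad \dot x_2=-x_2+\lambda x_1
\end{equation}
on $[-1,1]^2$, with any $\lambda\in(0,1)$ and uniform sampling. There are bases of the polynomials in $x_1$ and in $x_2$ whose initial segments, used as dictionaries, have the following properties. Each module converges in $L^2$, uniformly over all admissible inputs. Standard gEDMD with the product dictionaries converges. Yet, along a subsequence, the mgEDMD predictions become unbounded for almost every initial state. This is a failure of convergence \emph{in measure}, so it differs from the classical pointwise divergence of orthogonal expansions \cite{Ol}.

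We prove divergence for a general class of networks and Baire-generic dictionaries (Proposition~\ref{prop:generic}), and we classify all rings of scalar polynomial systems (Proposition~\ref{prop:ring}). We also determine the approximation rate that makes cycles harmless (Propositions~\ref{prop:upper} and~\ref{prop:sharp}).

The upper bounds rest on a standard Galerkin energy estimate. For the divergence, we hide in the dictionary a lossless bilinear system that responds strongly when its input is the one caused by its own initial state. For a prescribed input this concerns few initial states, whereas on a cycle it concerns nearly all of them. Several ingredients are borrowed. Prescribing compressions is a theme of operator theory \cite{Bourin}, and our oscillatory corrections follow Nash \cite{Nash}. The hidden system uses Feynman's clock \cite{Feynman}, Bennett's uncomputation \cite{Bennett}, differentiation by integral kernels \cite{MJF}, and Galerkin approximation of the Koopman--von Neumann equation, cf.\ \cite{KNG}.

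\subsection{Organization of the article}
Section~\ref{sec:setting} recalls mgEDMD. Section~\ref{sec:upper} bounds its projection error, and Section~\ref{sec:div} proves divergence on cycles. Section~\ref{sec:sharp} combines the two and shows that the bound has the optimal exponent. Section~\ref{sec:concl} concludes.

\subsection{Nomenclature}
We write $[a:b]=[a,b]\cap\mathbb Z$, $|\cdot|$ for the Euclidean and the induced matrix norm, and $\|x\|_T=\sup_{t\in[0,T]}|x(t)|$. The $L^2$-norm is $\|\cdot\|$. For vector-valued functions, $\ip{\psi}{\psi'}$ is the matrix $\int\psi\psi'^\top$. The positive constants $c,C$ may change from line to line.

\section{Modularized Koopman models and complete dictionaries}\label{sec:setting}

\subsection{Interconnected systems}
Consider subsystems
\begin{equation}\label{eq:net}
\dot x_i=f_i(x_i)+\sum_{j\in\calN_i}G_{ij}(x_i)x_j,\qquad x_i\in\R^{n_i},\quad i\in[1:s],
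\end{equation}
with smooth coefficients, where $\calN_i\not\ni i$ is the set of in-neighbours of $i$ and $G_{ij}\not\equiv0$. Let $u_i\in\R^{d_i}$ list those coordinates of the in-neighbours whose columns in $G_{ij}$ do not vanish identically. Then \eqref{eq:net} reads
\[
\dot x_i=F_i(x_i,u_i)=g_{i,0}(x_i)+\sum_{r=1}^{d_i}u_{i,r}\,g_{i,r}(x_i).
\]
Set $D_{i,r}=g_{i,r}\cdot\nabla$. The local generator is $\calL_i^v=D_{i,0}+\sum_rv_rD_{i,r}$.

Throughout, $\X_i$ are compact boxes with nonempty interior, and $\X=\prod_i\X_i$ is forward invariant. The uniform probability measures on them are $\mu_i$ and $\mu$, and $\U_i$ is the box in which $u_i$ ranges. For $v\in\U_i$, the outward normal component of $F_i(\cdot,v)$ on $\partial\X_i$ is nonpositive. Hence the local solution $y_i(t;\xi,v)$ with initial state $\xi\in\X_i$ and input $v\in C([0,T];\U_i)$ stays in $\X_i$.

\subsection{Modularized generator EDMD}
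A \emph{dictionary} $\V_i$ is a finite-dimensional space of Lipschitz functions on $\X_i$ containing the constants and the coordinates. Let $\Phi_i$ be the column vector of an $L^2(\mu_i)$-orthonormal basis, and define $P_i$ by $x_i=P_i\Phi_i(x_i)$. The infinite-data limit of \cite[Algorithm~1]{GSWS} is
\begin{equation}\label{eq:model}
\dot z_i=L_i^{\hat u_i}z_i,\quad z_i(0)=\Phi_i(x_i^0),\quad \hat x_i=P_iz_i,\qquad L_i^v=\ip{\calL_i^v\Phi_i}{\Phi_i},
\end{equation}
where $\hat u_i$ is extracted from $\hat x$ as $u_i$ is from $x$. The prediction $\hat x$ does not depend on the choice of bases. The functionals $\ell_{i,t}(\phi)=\ip{\phi}{\Phi_i}z_i(t)$ on $L^2(\mu_i)$ satisfy
\begin{equation}\label{eq:ell}
\ell_{i,0}(\varphi)=\varphi(x_i^0),\qquad \tfrac{\mathrm d}{\mathrm dt}\ell_{i,t}(\varphi)=\ell_{i,t}\big(\calL_i^{\hat u_i(t)}\varphi\big),\qquad \varphi\in\V_i.
\end{equation}
The solution of \eqref{eq:model} continues as long as $\hat x$ is bounded. If it does not exist on $[0,T]$, we set $\|\hat x\|_T=\|\hat x-x\|_T=\infty$.

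Let $\dist_*$ be the distance in the norm $\|\cdot\|_*=\|\cdot\|_{H^1}+\|\cdot\|_{L^\infty}$. Dictionary sequences $(\V_i^N)_{N\in\N}$ are \emph{complete} if $\dist_*(\phi,\V_i^N)\to0$ for all $i$ and $\phi\in C^\infty(\X_i)$. We say that mgEDMD \emph{converges} if, for every $T>0$, the error $\|\hat x^N-x\|_T$ tends to zero in $\mu$-measure as a function of $x^0$.

\begin{rem}
For fixed dictionaries and i.i.d.\ uniform samples, the empirical matrices converge almost surely to $L_i^v$. By continuous dependence, the estimation error then tends to zero on every digraph, whenever \eqref{eq:model} has a solution on $[0,T]$. Likewise, an inequality $\|\hat x\|_T>R$ persists for large samples. We therefore work with \eqref{eq:model} only.
\end{rem}

\section{Bounds on the projection error}\label{sec:upper}

\noindent Fix $T>0$. Let $\mathcal C_i$ consist of all components $\phi$ of the maps $y_i(t;\cdot,v)$, with $t\le T$ and $v\in C([0,T];\U_i)$, together with all $\calL_i^{v'}\phi$, $v'\in\U_i$. The \emph{approximation error} of $\V_i$ is
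\[
e_i=\sup_{\phi\in\mathcal C_i}\dist_*(\phi,\V_i).
\]
The set $\mathcal C_i$ is bounded in every $C^k(\X_i)$, hence precompact for $\|\cdot\|_*$. Thus $e_i\to0$ along complete sequences.

Let $\hat y_i(t;\xi,v)$ be the output of the $i$-th module in \eqref{eq:model} for the initial state $\xi$ and a prescribed input $v$. Put $\Delta_i(\xi,v)=\|\hat y_i(\cdot;\xi,v)-y_i(\cdot;\xi,v)\|_T$. In this section, constants do not depend on the dictionaries.

\begin{lem}\label{lem:open}
For all $v\in C([0,T];\U_i)$ and $\xi\in\X_i$,
\[
\|\Delta_i(\cdot,v)\|^2\le Ce_i\qquad\text{and}\qquad \Delta_i(\xi,v)\le Ce_i|\Phi_i(\xi)|.
\]
\end{lem}

\begin{proof}
We drop the index $i$. Let $\Pi$ and $Q$ be the $L^2$- and $H^1$-orthogonal projections onto $\V$. Integration by parts and the boundary sign give
\begin{equation}\label{eq:diss}
\ip{\calL^{v(\tau)}\varphi}{\varphi}\le C\|\varphi\|^2,\qquad\varphi\in\V.
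\end{equation}
Fix $t$ and a coordinate $x_a$. Let $\phi(\tau)$ be the $a$-th component of the flow map from time $\tau$ to time $t$, so that $\partial_\tau\phi+\calL^{v}\phi=0$. Let $\hat\phi(\tau)\in\V$ solve $\partial_\tau\hat\phi+\Pi\calL^v\hat\phi=0$ with $\hat\phi(t)=x_a$. By \eqref{eq:ell}, $\ell_\tau(\hat\phi(\tau))$ is constant, whence $\hat\phi(0)=\hat y_a(t;\cdot,v)$. The difference $\rho=\hat\phi-Q\phi$ satisfies $\rho(t)=0$ and
\[
\partial_\tau\rho+\Pi\calL^v\rho=\Pi\big[(I-Q)\partial_\tau\phi+\calL^v(I-Q)\phi\big].
\]
The right-hand side has norm at most $Ce$. By \eqref{eq:diss} and Gronwall's inequality, $r(t)=\hat y_a(t;\cdot,v)-y_a(t;\cdot,v)$ satisfies $\|r(t)\|\le Ce$.

The derivative $\partial_t\hat y_a$ is obtained from the same backward equation with terminal value $\Pi\calL^{v(t)}x_a$. Thus $\|\partial_tr\|\le C$. Integrating $\sup_t r^2\le2\int_0^T|r\,\partial_tr|\dd t$ over $\xi$ gives the first claim.

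For the second, choose $\varphi\in\V$ with $\|\phi(0)-\varphi\|_*\le e$. Then $|r(t)(\xi)|\le|\Phi(\xi)|\,\|\hat\phi(0)-\varphi\|+e$, and $|\Phi(\xi)|\ge1$ since $1\in\V$.
\end{proof}

\begin{prop}\label{prop:upper}
Let $\mathcal Z$ be the set of vertices that lie on a directed cycle, and let
\[
\Theta=\sum_{i\notin\mathcal Z}e_i+\sum_{i\in\mathcal Z}e_i^2\dim\V_i .
\]
Then $\mu\{x^0:\|\hat x-x\|_T>\varepsilon\}\le C(\varepsilon+\Theta/\varepsilon^2)$ for every $\varepsilon>0$.
\end{prop}

\begin{proof}
Modify \eqref{eq:model} by projecting each input onto the box $\U_i$. The modified model has a global solution, with outputs $\tilde x_i$ and projected inputs $\tilde u_i$. Set $\delta_i=\Delta_i(x_i^0,\tilde u_i)$. As the projection is nonexpansive and fixes $u_i$,
\[
|\tilde x_i(t)-x_i(t)|\le\delta_i+|y_i(t;x_i^0,\tilde u_i)-y_i(t;x_i^0,u_i)|\le\delta_i+C\int_0^t|\tilde x-x|\dd\tau .
\]
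Hence $\|\tilde x-x\|_T\le C\sum_i\delta_i$.

If $i\notin\mathcal Z$, then $\tilde u_i$ does not depend on $x_i^0$. Fubini's theorem and the first bound of Lemma~\ref{lem:open} give $\int\delta_i^2\dd\mu\le Ce_i$. If $i\in\mathcal Z$, the second bound gives $\int\delta_i^2\dd\mu\le Ce_i^2\dim\V_i$. So $\|\tilde x-x\|_T\le\varepsilon$ outside a set of measure $C\Theta/\varepsilon^2$.

The distance $\rho(t)$ of $x(t)$ from any face of $\X$ satisfies $\dot\rho\ge-C\rho$. Outside a further set of measure $C\varepsilon$, the trajectory therefore keeps distance greater than $\varepsilon$ from $\partial\X$. For the remaining $x^0$ the projections are inactive, and $\hat x=\tilde x$.
\end{proof}

No smallness of the coupling is required. For the polynomials of degree at most $N$, the errors $e_i$ decay faster than every power of $N$, so mgEDMD converges on every digraph. The case $s=1$ shows that standard gEDMD converges for all complete sequences, including tensor products of complete local ones.

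\section{Divergence for systems on cyclic digraphs}\label{sec:div}

\noindent We single out subsystem $1$ and write $n,d,u,F,g_r,D_r,\calL^v$ for its data. Let $\E_i^k$ be the span of $1$ and all $D_{i,r_1}\cdots D_{i,r_l}x_{i,a}$ with $0\le l\le k$.

\begin{ass}\label{ass}\leavevmode
\begin{enumerate}
\item[(a)] For some $q\in\N$, the jet $J(x^0)=(u(0),\dot u(0),\dots,u^{(q)}(0))$ of the true input determines $x_1^0$ on a nonempty open set $\Omega\subset\inter\X$. That is, $x_1=H(J(x))$ on $\Omega$, with $H$ smooth on an open set containing $J(\Omega)$.
\item[(b)] For infinitely many $k$, there are $v\in\R^d$ and $a\in[1:n]$ such that $(\calL^v)^kx_{1,a}\notin\E_1^{k-1}$.
\item[(c)] No nontrivial linear combination of $g_0,\dots,g_d$ with constant coefficients vanishes on a nonempty open subset of $\X_1$.
\end{enumerate}
\end{ass}

Condition (a) forces vertex $1$ to lie on a cycle. Condition (b) excludes an invariant dictionary, and (c) excludes that the input merely rescales time.

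\subsection{Hiding a bilinear system in a dictionary}
A \emph{filter} of order $M$ consists of skew-symmetric matrices $S_0,\dots,S_d\in\R^{M\times M}$, a vector $b\in\R^M$ with $|b|\le1$, and a smooth map $\zeta:\X_1\to\R^M$ with $|\ip\zeta\zeta|\le1$. With $S^v=S_0+\sum_rv_rS_r$, its output is
\[
o_*(t;\xi,v)=b^\top w_*(t),\qquad \dot w_*=S^{v(t)}w_*,\quad w_*(0)=\zeta(\xi).
\]
Fix $\delta\in(0,1)$ and a finite-dimensional space $\F_0\subset C^\infty(\X_1)$, and let
\[
\F=\F_0+\sum_{r=0}^d\big(D_r\F_0+(\dv g_r)\F_0\big).
\]

\begin{lem}\label{lem:realize}
Let Assumption~\ref{ass}(c) hold. There are $C>0$ and an affine function $\gamma:\R^d\to\R$ with the following property. For every filter, of any order $M$, every $\chi$ with $\|\chi\|\le1$ and every $\kappa\in(0,1/C]$, some $\psi\in C_c^\infty(\inter\X_1;\R^M)$ satisfies
\begin{enumerate}
\item[(i)] $\ip\psi\psi=I$,
\item[(ii)] $\psi=\kappa\zeta$ outside a set of measure at most $\delta$,
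\item[(iii)] $\ip\phi\psi=\kappa\ip\phi\chi b^\top$ for all $\phi\in\F$,
\item[(iv)] $|\ip{\calL^v\psi}\psi-S^v-\gamma(v)I|\le C(1+|v|)\kappa^2$ for all $v\in\R^d$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Psi$ be an orthonormal basis of $\F$. Evaluation at suitable $\dim\F$ interior points is injective on $\F$. Combining narrow bumps at these points, we obtain a vector $\Psi^*$ of test functions with $\ip{\Psi^*}\Psi=I$ and support of measure less than $\delta/2$. Choose a small closed ball $B\subset\inter\X_1$, with centre $p$, that misses this support. Let $\rho\in C_c^\infty(\inter\X_1\setminus B;[0,1])$ equal $1$ outside a set of measure at most $\delta/2$. These choices do not depend on the filter. The function
\[
\psi'=\kappa\rho\zeta+\kappa\big(b\ip\chi\Psi-\ip{\rho\zeta}\Psi\big)\Psi^*
\]
satisfies (ii) and (iii), vanishes on $B$, and has $|\ip{\psi'}{\psi'}|\le C\kappa^2\le1/4$. We add functions that are orthogonal to $\F$ and supported in disjoint balls inside $B'=B(p,\kappa^2)\subset B$. This preserves (ii) and (iii).

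For compactly supported $\psi$, integration by parts gives
\[
\ip{D_r\psi}\psi=A_r(\psi)-\tfrac12\int(\dv g_r)\psi\psi^\top\dd\mu_1,
\]
where $A_r(\psi)_{jl}=\frac12\int(\psi_lD_r\psi_j-\psi_jD_r\psi_l)\dd\mu_1$. Both $A_r$ and the Gram matrix are additive over disjoint supports.

In one ball, take an orthonormal $M$-tuple $\eta$ of test functions orthogonal to $\F$, and set $\psi''=(I-\ip{\psi'}{\psi'})^{1/2}\eta$. For each $j<l$, apply Lemma~\ref{lem:osc} in a further ball and place the resulting pair in components $j$ and $l$. This yields a function $\psi'''$ of arbitrarily small $L^2$-norm with
\[
|A_r(\psi'+\psi''+\psi''')-S_r|\le\kappa^2,\qquad r\in[0:d].
\]
Now replace $\psi''$ by $(I-\ip{\psi'}{\psi'}-\ip{\psi'''}{\psi'''})^{1/2}\eta$. If $\psi'''$ is small enough, this changes each $A_r$ by at most $\kappa^2$. The sum $\psi=\psi'+\psi''+\psi'''$ satisfies (i).

Finally, $\int(\dv g_r-\dv g_r(p))\psi\psi^\top\dd\mu_1$ has norm at most $C\kappa^2$. Indeed, the scalar factor is $O(\kappa^2)$ on $B'$, and $\psi=\psi'$ elsewhere. This proves (iv) with $\gamma(v)=-\frac12\dv F(p,v)$.
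\end{proof}

Let $\V^\flat\subset\F_0$ be a dictionary with orthonormal basis $\Phi^\flat$, and let $\chi\perp\V^\flat$. By (i) and (iii), $(\Phi^\flat,\psi)$ is an orthonormal basis of the enlarged dictionary $\V_1=\V^\flat\oplus\spn\psi$. We split its lifted state as $z_1=(z^\flat,w)$ and put $o=\kappa b^\top w$. By (iii),
\begin{equation}\label{eq:split}
\ell_{1,t}(\phi)=\ip\phi{\Phi^\flat}z^\flat(t)+\ip\phi\chi\,o(t),\qquad\phi\in\F.
\end{equation}

\begin{lem}\label{lem:enlarged}
Drive the enlarged module by a continuous input with $\|v\|_T\le R$, from an initial state $\xi$ with $\psi(\xi)=\kappa\zeta(\xi)$. Then, for $t\le T$,
\begin{gather}
|z_1(t)|\le C(1+\kappa|\zeta(\xi)|),\qquad |z^\flat(t)|\le C\Big(1+\int_0^t|o|\dd\tau\Big),\label{eq:zb}\\
\Big|o(t)-\kappa^2\exp\Big(\int_0^t\gamma(v)\dd\tau\Big)o_*(t;\xi,v)\Big|\le C(1+\kappa^4|\zeta(\xi)|).\label{eq:out}
\end{gather}
The constant depends only on the subsystem and on $\F_0,\delta,R,T$.
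\end{lem}

\begin{proof}
The vector $\Phi^\flat(\xi)$ and the block $\ip{\calL^v\Phi^\flat}{\Phi^\flat}$ are bounded in terms of $\F_0$ and $R$. By (iii), the off-diagonal blocks
\[
\ip{\calL^v\Phi^\flat}\psi=\kappa\ip{\calL^v\Phi^\flat}\chi b^\top,\qquad
\ip{\calL^v\psi}{\Phi^\flat}=-\ip\psi{\calL^v\Phi^\flat+(\dv F)\Phi^\flat}
\]
are $O(\kappa)$. Together with (iv), this shows that the symmetric part of $L_1^v$ is bounded, which gives the first estimate. The equation for $z^\flat$ gives the second. In particular, $|z^\flat|\le C(1+\kappa^2|\zeta(\xi)|)$, and therefore
\[
\dot w=(S^v+\gamma(v)I)w+O(\kappa+\kappa^3|\zeta(\xi)|),\qquad w(0)=\kappa\zeta(\xi).
\]
The propagator of $S^{v(t)}$ is orthogonal, so Duhamel's formula yields \eqref{eq:out}.
\end{proof}

\subsection{A filter that recognizes the closed loop}
For each fixed input, the output of a filter has norm at most $1$ in $L^2(\mu_1)$. It can nevertheless be large along all closed-loop trajectories from a compact subset of $\Omega$.

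\begin{lem}\label{lem:filter}
Let Assumption~\ref{ass}(a) hold, let $K\subset\Omega$ be compact, and let $R,T_0>0$. For all small $\sigma>0$ there is a filter with $|\zeta|\le C\sigma^{-2n}$ and the following property. If $u$ is the true input for some $x^0\in K$, and $v$ is continuous with $\|v\|_{T_0}\le R$ and $\|v-u\|_{3\sigma}\le\sigma^{4q+4}$, then
\[
o_*(\cdot;x_1^0,v)\ge-1\ \text{ on }[0,T_0],\qquad o_*(\cdot;x_1^0,v)\ge c\,\sigma^{1/2-2n}\ \text{ on }[T_0/4,T_0/2].
\]
The constants do not depend on $\sigma$.
\end{lem}

\begin{proof}
Let $K'\subset\Omega$ be a compact neighbourhood of $K$. Using cutoffs equal to $1$ near $J(K')$ and $\X_1$, we may assume that $H$ and the $g_r$ are globally defined and compactly supported. Set $h=\sigma^4$ and $m=d(q+1)$.

For $l\in[0:q]$, choose $\alpha_l\in C_c^\infty(0,1)$ and $\tilde\alpha_l\in C_c^\infty(2,3)$ whose integrals against $\tau^j/j!$ equal $\delta_{jl}$ for $j\in[0:q]$. Let $\beta_1\in C_c^\infty(1,2)$ have integral $1$, and let $\beta_0\in C_c^\infty((-3\sigma,0);[0,1])$ equal $1$ on $[-2\sigma,-h]$. Consider an auxiliary system with a clock $\theta\in\R$, a register $\omega=(\omega_0,\dots,\omega_q)\in\R^m$, and a copy $\eta\in\R^n$ of the state:
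\begin{equation}\label{eq:aux}
\begin{gathered}
\dot\theta=1,\qquad\dot\omega_l=h^{-1-l}(\alpha_l-\tilde\alpha_l)(\theta/h)\,v,\\
\dot\eta=\beta_0(\theta)F(\eta,v)-h^{-1}\beta_1(\theta/h)H(\omega).
\end{gathered}
\end{equation}
We regard it as a control-affine system on a large flat torus, chosen independently of $\sigma$, and denote its flow by $Y_t$. Its divergence is $\beta_0\dv F$, so $\det DY_t\ge c$ on $[0,T_0]$.

Start \eqref{eq:aux} at a point with $t_*=-\theta(0)\in(\sigma,2\sigma)$, $|\omega(0)|\le h$ and $|\eta(0)-x_1^0|\le h$. For small $\sigma$ we have $x(t_*)\in K'$, and Gronwall's inequality gives $\eta(t_*)=x_1(t_*)+O(h)$. Moreover,
\[
v(t_*+\theta)=\sum_{j=0}^qu^{(j)}(t_*)\frac{\theta^j}{j!}+O(h^{q+1}),\qquad\theta\in[0,3h].
\]
Consequently, while the clock crosses $[0,h]$, the register moves to $J(x(t_*))+O(h)$. On $[h,2h]$, the quantity $H(\omega)=x_1(t_*)+O(h)$ is subtracted from $\eta$. On $[2h,3h]$, the register returns to $O(h)$. From then on, $|(\omega,\eta)|\le C_1h$, with $C_1$ independent of $x^0$, $v$ and $\sigma$.

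Let $E$ be the $L^2$-normalized indicator function of $[0,T_0]\times\{|(\omega,\eta)|\le C_1h\}$. Its height is $ch^{-(m+n)/2}$. Fix a nonzero test function $W\ge0$ supported in the product of $(-2,-1)$ and the unit ball, and put
\[
W_\xi(\theta,\omega,\eta)=c_0\,\sigma^{-1/2}h^{-m/2-n}\,W\Big(\frac\theta\sigma,\frac\omega h,\frac{\eta-\xi}h\Big).
\]
Then $\|W_\xi\|^2=Cc_0^2h^{-n}$. For any $\phi$ in $L^2$ of the torus, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bessel}
\int\ip{W_\xi}\phi^2\dd\mu_1(\xi)\le Cc_0^2h^{-n}\int\Big(\int_{|\eta-\xi|\le h}\phi^2\Big)\dd\mu_1(\xi)\le\|\phi\|^2
\end{equation}
for a small $c_0$ independent of $\sigma$. The integral
\[
\int(E\circ Y_t)\,W_{x_1^0}\sqrt{\det DY_t}
\]
is always nonnegative. For $t\in[T_0/4,T_0/2]$, the flow maps the support of $W_{x_1^0}$ into that of $E$. Since $\int W_\xi=c\sigma^{1/2}h^{m/2}$, the integral is then at least $c\sigma^{1/2}h^{-n/2}$.

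Take the matrices $S^v$ from Lemma~\ref{lem:trunc}, with $b=\Pi_\Lambda E$ and $\zeta(\xi)=\Pi_\Lambda W_\xi$. By \eqref{eq:bessel}, this is a filter. For $\Lambda$ large in terms of $\sigma$, its output differs from the above integral by at most $1$, uniformly in $x^0$, $v$ and $t$.
\end{proof}

\subsection{Divergence for generic dictionaries}

\begin{prop}\label{prop:step}
Let Assumption~\ref{ass} hold, let $R,T>0$ and $\delta\in(0,1)$, and let $\V_i'\subset C^\infty(\X_i)$ be any dictionaries. Then there are dictionaries $\V_i'\subset\V_i\subset C^\infty(\X_i)$ such that
\[
\mu\{x^0\in\Omega:\|\hat x\|_T\le R\}<2\delta.
\]
The numbers $\dim\V_i-n_i$ can be taken equal and arbitrarily large.
\end{prop}

\begin{proof}
\emph{Step 1: the dictionaries.} If an element of $\E_1^k\setminus\E_1^{k-1}$ lies in $\V_1'+\E_1^{k-1}$, then $\V_1'\cap\E_1^k\ne\V_1'\cap\E_1^{k-1}$. This happens for only finitely many $k$. By Assumption~\ref{ass}(b), we can thus fix $k>4q+4+2n$, $\bar v$ and $a$ such that
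\[
(\calL^{\bar v})^kx_{1,a}\notin\V^\flat:=\V_1'+\E_1^{k-1}.
\]
Let $\chi$ be the normalized component of this function orthogonal to $\V^\flat$. The polynomial $\pi(v)=\ip{(\calL^v)^kx_{1,a}}\chi$ is nonzero. Choose a compact $K\subset\Omega$ with $\mu(\Omega\setminus K)<\delta$ on which $|\pi(u(0))|\ge2\pi_0>0$.

For $i\ne1$, let $\V_i=\V_i'+\E_i^{k-1}$. Let $\V_1$ be the enlargement of $\V^\flat$, with $\F_0=\V^\flat$ and $\kappa=\sigma^{n/2}$, by the filter of Lemma~\ref{lem:filter}. We will fix $T_0\le T$ first and then let $\sigma\to0$.

Suppose that $x^0\in K$, $\psi(x_1^0)=\kappa\zeta(x_1^0)$ and $\|\hat x\|_T\le R$. We show that this is impossible for small $\sigma$, uniformly in $x^0$. By Lemma~\ref{lem:realize}(ii), this proves the estimate.

\emph{Step 2: the choice of $T_0$.} For a coordinate $x_{i,j}$ and $\mathbf t$ in the simplex $\Sigma_l(t)=\{t\ge t_1\ge\dots\ge t_l\ge0\}$, write
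\[
\phi^{i,j}_{\mathbf t}=\calL_i^{\hat u_i(t_l)}\cdots\calL_i^{\hat u_i(t_1)}x_{i,j}.
\]
Since $\E_i^{k-1}\subset\V_i$, we can iterate \eqref{eq:ell} $k$ times. This gives the Chen--Fliess expansion \cite{Fliess} with remainder,
\begin{equation}\label{eq:CF}
\hat x_{i,j}(t)=\sum_{l<k}\int_{\Sigma_l(t)}\phi^{i,j}_{\mathbf t}(x_i^0)\dd\mathbf t+\int_{\Sigma_k(t)}\ell_{i,t_k}(\phi^{i,j}_{\mathbf t})\dd\mathbf t.
\end{equation}
The modules $i\ne1$ have fixed dictionaries and inputs bounded by $R$. Hence their lifted states are bounded and $\hat u=\hat u_1$ is Lipschitz, with constants independent of the filter. Let $\varsigma$ be the sign of $\pi(u(0))$. As $\hat u(0)=u(0)$, for small $T_0$ and all $\mathbf t\in\Sigma_k(T_0)$ we have
\begin{equation}\label{eq:lead}
\varsigma\ip{\phi^{1,a}_{\mathbf t}}\chi\ge\pi_0,\qquad
|\ip{\phi^{1,a}_{\mathbf t}}{\Phi^\flat}z^\flat(t_k)|\le C_2\Big(1+\int_0^{t_k}|o|\dd\tau\Big).
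\end{equation}
The second bound comes from \eqref{eq:zb}, and $C_2$ depends neither on the filter nor on $T_0$. Fix $T_0$ such that also $C_2T_0\le\pi_0/2$.

\emph{Step 3: the filter receives an accurate input.} The true solution has the expansion \eqref{eq:CF} with $u_i$ in place of $\hat u_i$ and evaluation at $x_i(t_k)$ in place of $\ell_{i,t_k}$. By \eqref{eq:zb}, all lifted states are $O(\sigma^{-2n})$. Subtracting the two expansions yields
\[
|\hat x(t)-x(t)|\le C\int_0^t|\hat x-x|\dd\tau+Ct^k\sigma^{-2n}.
\]
Thus $\|\hat u-u\|_{3\sigma}\le C\sigma^{k-2n}\le\sigma^{4q+4}$, and Lemma~\ref{lem:filter} applies with $v=\hat u$. Since $\kappa^4|\zeta|\le C$, the estimate \eqref{eq:out} gives
\begin{equation}\label{eq:big}
o\ge-C\ \text{ on }[0,T_0],\qquad o\ge c\,\sigma^{1/2-n}-C\ \text{ on }[T_0/4,T_0/2].
\end{equation}

\emph{Step 4: the response reaches the prediction.} We have $\phi^{1,a}_{\mathbf t}\in\F$, so \eqref{eq:split} may be inserted into \eqref{eq:CF}. Put
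\[
I=\int_{\Sigma_k(T_0)}|o(t_k)|\dd\mathbf t=\int_0^{T_0}\frac{(T_0-t)^{k-1}}{(k-1)!}|o(t)|\dd t .
\]
Then $\int_{\Sigma_k(T_0)}\int_0^{t_k}|o|\dd\tau\dd\mathbf t\le T_0I$. Using \eqref{eq:lead} and $o\ge|o|-C$, we obtain
\[
\varsigma\,\hat x_{1,a}(T_0)\ge(\pi_0-C_2T_0)I-C\ge\tfrac12\pi_0I-C.
\]
By \eqref{eq:big}, $I\to\infty$ as $\sigma\to0$. This contradicts $\|\hat x\|_T\le R$.

Finally, adding smooth functions orthogonal to $\V_i+\sum_rD_{i,r}\V_i$ makes $L_i^v$ block triangular and leaves $\hat x$ unchanged. This adjusts the dimensions.
\end{proof}

An element $(\varphi_i^k)$ of the Fr\'echet space $\mathcal D=\prod_iC^\infty(\X_i)^{\N}$ defines nested dictionaries
\[
\V_i^N=\spn\{1,x_{i,1},\dots,x_{i,n_i},\varphi_i^1,\dots,\varphi_i^N\}.
\]

\begin{prop}\label{prop:generic}
Let Assumption~\ref{ass} hold. For all elements of a residual subset of $\mathcal D$, the dictionaries are complete and there is a subsequence $(N_j)$ such that
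\begin{equation}\label{eq:div}
\|\hat x^{N_j}\|_T\to\infty\qquad\text{for almost every }x^0\in\Omega\text{ and all }T>0.
\end{equation}
This also holds for some element for which each $\bigcup_N\V_i^N$ is the space of all polynomials.
\end{prop}

\begin{proof}
Let $\mathcal O_j\subset\mathcal D$ consist of the elements for which, for some $N\ge j$, the listed generators of each $\V_i^N$ are linearly independent and
\[
\mu\{x^0\in\Omega:\|\hat x^N\|_{1/j}\le j\}<2^{-j}.
\]
For fixed $x^0$, the condition $\|\hat x^N\|_{1/j}>j$ is stable under perturbations of independent generators. By Fatou's lemma, $\mathcal O_j$ is open. It is dense, because any finite initial segment can be perturbed to an independent one and then extended by Proposition~\ref{prop:step}. On $\bigcap_j\mathcal O_j$, the Borel--Cantelli lemma gives \eqref{eq:div}.

For each $i$, $j$ and each monomial, it is an open and dense condition that some $\varphi_i^k$ has $\|\cdot\|_*$-distance less than $1/j$ from that monomial. As polynomials are dense in $C^\infty(\X_i)$, completeness is residual too.

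For the last claim, proceed by induction on $j$. Add to each current polynomial dictionary the first monomial it lacks, extend by Proposition~\ref{prop:step} to meet the condition of $\mathcal O_j$, and replace the functions of this extension by sufficiently close polynomials.
\end{proof}

\section{Characterization of convergence and optimality of the rate}\label{sec:sharp}

\subsection{Arbitrary digraphs}

\begin{thm}\label{thm:main}
A digraph is acyclic if and only if mgEDMD converges for every network on it and all complete dictionary sequences. Every cyclic digraph carries polynomial networks with arbitrarily weak coupling to which Proposition~\ref{prop:generic} applies with $\Omega=\inter\X$.
\end{thm}

\begin{proof}
In the acyclic case, apply Proposition~\ref{prop:upper} with $\mathcal Z=\emptyset$.

For the converse, we first note that every scalar polynomial subsystem with $\nu=\max_r\deg g_r\ge2$ satisfies Assumption~\ref{ass}(b). Indeed, choose $v$ with $\deg F(\cdot,v)=\nu$. Then $(\calL^v)^kx_1$ has degree $1+k(\nu-1)$, which exceeds all degrees in $\E_1^{k-1}$.

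Now let $1\to2\to\dots\to l\to1$ be a cycle and $0<\lambda\le1/s$. Take $x_1=p_1\in[-1,1]$ and $x_i=(p_i,r_i)\in[-1,1]^2$ for $i\ge2$, with
\begin{gather*}
\dot p_1=-p_1-p_1^3+\lambda p_l+\lambda\sum_{j\in\calN_1}p_1^{j+3}r_j,\\
\dot p_i=-p_i+\lambda\mathbf 1_{\{i\le l\}}p_{i-1},\qquad\dot r_i=-r_i+\lambda\sum_{j\in\calN_i}p_j .
\end{gather*}
This network has the given digraph and leaves $\X$ forward invariant. Condition (a) holds since $p_1=\lambda^{1-l}(\frac{\mathrm d}{\mathrm dt}+1)^{l-1}p_l$. Condition (c) holds since the $g_r$ have distinct degrees.
\end{proof}

\subsection{Rings of scalar systems}
The next result shows that divergence is the rule on nonlinear rings. It covers \eqref{eq:example}.

\begin{prop}\label{prop:ring}
Let $s\ge2$ and $\dot x_i=f_i(x_i)+g_i(x_i)x_{i-1}$, with $x_0=x_s$, scalar polynomials $f_i,g_i$, and $g_i\ne0$. Then mgEDMD converges for all complete sequences if and only if, for each $i$, either $f_i$ and $g_i$ are affine or $f_i\in\R g_i$. Otherwise, Proposition~\ref{prop:generic} applies with $\mu(\Omega)=1$.
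\end{prop}

\begin{proof}
Suppose that some subsystem, say the first, is of neither type. Then Assumption~\ref{ass}(b) and (c) hold. Applying $x_{i-1}=(\dot x_i-f_i(x_i))/g_i(x_i)$ for $i=s,\dots,2$ verifies (a), with $q=s-1$, on $\Omega=\{x\in\inter\X:\prod_ig_i(x_i)\ne0\}$.

Conversely, by the proof of Proposition~\ref{prop:upper}, it suffices to show that $\sup_v\Delta_i(\cdot,v)\to0$ in $L^2$ for each $i$. For an affine subsystem, $e_i=0$ and hence $\Delta_i=0$. If $f_i=ag_i$, then $y_i$ and $\hat y_i$ depend on $(t,v)$ only through $\int_0^t(a+v)\dd\tau$. This number equals $t'(a+v_\pm)$ for some $t'\in[0,t]$ and an endpoint $v_\pm$ of $\U_i$. Thus $\sup_v\Delta_i(\xi,v)\le\max_\pm\Delta_i(\xi,v_\pm)$, and the first bound of Lemma~\ref{lem:open} applies.
\end{proof}

\subsection{Optimality of the exponent}
By Proposition~\ref{prop:upper}, complete sequences converge as soon as $e_i(\dim\V_i)^{1/2}\to0$ on the cycles. No smaller exponent suffices for all networks.

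\begin{prop}\label{prop:sharp}
For every $\alpha\in[0,1/2)$ and $T>0$, there are a polynomial network with two subsystems and complete dictionary sequences such that $e_i(\dim\V_i)^\alpha\to0$ for $i=1,2$, while $\|\hat x\|_T\to\infty$ in measure.
\end{prop}

\begin{proof}
Choose $m$ with $\alpha(m+2)<m/2$. Let $x_1=(p,r)\in[-1,1]^m\times[-1,1]$, $x_2=u\in[-1,1]^m$, and
\[
\dot p=0,\qquad\dot r=-(m+1)r+p_1^2+p\cdot u,\qquad\dot u=p-u.
\]
The box is forward invariant, Assumption~\ref{ass}(c) holds, and $e_2=0$. By \eqref{eq:ell}, all dictionaries give $\hat p=p^0$ and $\hat u(t)=u(t)=p^0+(u^0-p^0)\exp(-t)$.

Fix $N\ge2$ and $\delta=1/N$. The constants below may depend on $N$, but not on the small parameters $h$ and $\kappa$. Let $\V_2$ and $\F_0$ be the polynomials of degree at most $N$ on $\X_2$ and at most $N+1$ on $\X_1$, respectively. Let $\chi_0$ be the normalized Legendre polynomial of degree $N+1$ in $p_1$, and set $\varrho=h^{m/2}\log(1/h)$. Define $\V^\flat$ as the span of the monomials of degree at most $N$, with $p_1^2$ replaced by $\varphi=p_1^2+\varrho\chi_0$. Since $\mathcal C_1$ is a bounded subset of $\spn\{1,p,r,p_1^2\}$, every $\V_1\supset\V^\flat$ has $e_1\le C\varrho$. Moreover, $|\ip{\chi_0}{\Phi^\flat}|\le C\varrho$. The component $\chi$ of $\chi_0$ orthogonal to $\V^\flat$ therefore satisfies $\ip{\chi_0}\chi\ge1/2$.

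We build a filter as in Lemma~\ref{lem:filter} from the system $\dot\theta=1$, $\dot\eta=-\beta(\theta)v$ on a torus of dimension $m+1$. Here $\beta\in C_c^\infty(0,T/4)$ satisfies $\int\beta=1$ and $\int\beta(\theta)\exp(-\theta)\dd\theta=0$. For $v=u$, $\theta(0)\in(-T/4,0)$ and $t\in[T/2,T]$, we have $\eta(t)=\eta(0)-p^0$. Take
\[
W_{(p,r)}=c_0h^{-m}W\big(\theta,(\eta-p)/h\big),
\]
with a nonzero test function $W\ge0$ supported in $(-T/4,0)$ times the unit ball. Let $E$ be the normalized indicator function of $[0,T]\times\{|\eta|\le h\}$. The estimate \eqref{eq:bessel} holds as before. The vector fields do not depend on $h$, and $\|W_\xi\|_{H^l}\le C_lh^{-m/2-l}$. So Lemma~\ref{lem:trunc}, with $l$ large and $\Lambda=\lceil h^{-(m+2)/(m+1)}\rceil$, gives a filter with
\[
M\le Ch^{-m-2},\qquad|\zeta|\le Ch^{-m/2},\qquad o_*(t;x_1^0,u)\ge ch^{-m/2}\mathbf 1_{[T/2,T]}(t)-1 .
\]
Let $\V_1$ be the corresponding enlargement of $\V^\flat$. Then $e_1(\dim\V_1)^\alpha\to0$ as $h\to0$.

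Since $\calL^v\varphi=0$, the value $\ell_{1,t}(\varphi)$ is constant. Hence
\[
\tfrac{\mathrm d}{\mathrm dt}(r-\hat r)=-(m+1)(r-\hat r)+\varrho\big(\ell_{1,t}(\chi_0)-\chi_0(x_1^0)\big).
\]
By \eqref{eq:split}--\eqref{eq:out}, outside a set of measure $\delta$,
\[
(r-\hat r)(T)\ge\varrho\big[(c\kappa^2-C\kappa^4)h^{-m/2}-C\log(1/h)\big].
\]
For a fixed small $\kappa$, this tends to infinity as $h\to0$. It remains to choose $h=h(N)$ small enough and let $N\to\infty$. The sequences are complete, since $\V_1$ contains every monomial of degree at most $N$ except $p_1^2$, which it approximates within $C\varrho$.
\end{proof}

\section{Conclusion and outlook}\label{sec:concl}
\noindent Modularization preserves convergence for arbitrary complete dictionaries exactly on acyclic digraphs. On a cycle, the input of a module depends on its own initial state, and a small mean-square error for every prescribed input no longer controls the prediction. Weak coupling, short horizons and more data do not repair this, whereas an approximation error $o(\dim^{-1/2})$ does.

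The divergent dictionaries are generic in the sense of Baire. We do not claim that they arise from a particular training procedure, and it would be interesting to know whether learned dictionaries show the effect. Proposition~\ref{prop:sharp} uses non-nested dictionaries and a subsystem whose dimension grows as $\alpha\to1/2$. The optimal exponent for nested dictionaries, or in a fixed dimension, remains open.

\appendix
\section{Auxiliary results}

\begin{lem}\label{lem:osc}
Let Assumption~\ref{ass}(c) hold. Let $B\subset\X_1$ be an open ball, $\F\subset L^2(\mu_1)$ a finite-dimensional space, $(s_0,\dots,s_d)\in\R^{d+1}$ and $\varepsilon>0$. Then there are $\alpha,\beta\in C_c^\infty(B)\cap\F^\perp$ with $\|\alpha\|,\|\beta\|\le\varepsilon$ and
\[
\Big|\int(\beta D_r\alpha-\alpha D_r\beta)\dd\mu_1-s_r\Big|\le\varepsilon,\qquad r\in[0:d].
\]
\end{lem}

\begin{proof}
The vectors $(g_r(y)\cdot k)_{r}$ with $y\in B$ and $k\in\R^n$ span $\R^{d+1}$, since a nonzero vector orthogonal to all of them would contradict (c). By linearity in $k$, we can write $s_r=\sum_{j=1}^lg_r(y_j)\cdot k_j$ with distinct points $y_j$. Fix $\lambda>l/\varepsilon^2$ and set
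\[
\alpha=\lambda^{-1/2}\sum_ja_j\cos(\lambda k_j\cdot x),\qquad\beta=-\lambda^{-1/2}\sum_ja_j\sin(\lambda k_j\cdot x).
\]
Here the $a_j$ are test functions of norm $1$, supported in small disjoint balls around the $y_j$. Orthogonality to $\F$ is ensured by finitely many linear conditions on each $a_j$, which can be met in any ball. We have $\beta D_r\alpha-\alpha D_r\beta=\sum_ja_j^2\,g_r\cdot k_j$, and its integral tends to $s_r$ as the balls shrink.
\end{proof}

\begin{lem}\label{lem:trunc}
Let $a^v=a_0+\sum_rv_ra_r$ be a smooth control-affine vector field on a flat torus, with flow $Y_t$ for a continuous input satisfying $\|v\|_T\le R$. Let $\Pi_\Lambda$ be the orthogonal projection onto the real trigonometric polynomials of degree at most $\Lambda$ in each variable. Then the compression $S^v$ of $\mathcal S^v=-a^v\cdot\nabla-\frac12\dv a^v$ to this space is skew-symmetric. For smooth $W$, $\|E\|=1$, $l\in\N$ and $t\le T$, the solution of $\dot w=S^{v(t)}w$, $w(0)=\Pi_\Lambda W$, satisfies
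\[
\Big|\ip E{w(t)}-\int(E\circ Y_t)\,W\sqrt{\det DY_t}\Big|\le C_l\Lambda^{-l}\|W\|_{H^{l+1}},
\]
where $C_l$ depends only on $l,R,T$ and the fields $a_r$.
\end{lem}

\begin{proof}
Skew-symmetry follows by integration by parts. Define $W^t$ by $W^t\circ Y_t=W/\sqrt{\det DY_t}$. Then $\partial_tW^t=\mathcal S^vW^t$, and the integral in the statement equals $\ip E{W^t}$. All spatial derivatives of $Y_t^{\pm1}$ are bounded uniformly in the input, so $\|W^t\|_{H^{l+1}}\le C_l\|W\|_{H^{l+1}}$. The difference $\rho=w-\Pi_\Lambda W^t$ solves
\[
\dot\rho=S^v\rho-\Pi_\Lambda\mathcal S^v(I-\Pi_\Lambda)W^t,\qquad\rho(0)=0.
\]
Hence $\|w(t)-W^t\|\le C\sup_{\tau\le T}\|(I-\Pi_\Lambda)W^\tau\|_{H^1}\le C_l\Lambda^{-l}\|W\|_{H^{l+1}}$.
\end{proof}

\end{document}
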